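# A Square-Root Law for the Weights of the Group Lasso MM Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent majorization-minimization (MM) algorithm for the group lasso distributes one unit of weight among the $J$ groups at each iteration. This article asks how much acceleration that unit can provide, and how much is lost by allowing only one. We first show that the greedy allocation used by the algorithm is locally optimal: no allocation, even one that knows the solution, improves the local halving time by more than a factor of six. We then determine this time under the Gaussian linear model. For every design whose smallest eigenvalue is bounded below, with signal and penalty on the scale of the noise, the expected halving time is of order $\sqrt J$. Allocations fixed in advance need order $J$ iterations or more. We also give a global iteration bound. Finally, we show that the remaining factor $\sqrt J$ is caused by the majorization constraint. If every group receives a weight of order $1/\ln J$, the same update has local halving time $O(\ln J)$ with high probability. None of the bounds involves the largest eigenvalue of the design.

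**Keywords:** group lasso, iteration complexity, iteratively reweighted least squares, majorization-minimization (MM), water-filling

## 1 Introduction

The group lasso (Yuan and Lin, 2006) selects whole groups of predictors in a linear model. It is usually fitted by cyclic block coordinate descent, although cyclic methods can be very slow on correlated predictors (Sun and Ye, 2021). The article *A Fast MM Algorithm for Group Lasso*, cited below as FMM, proposes an alternative and reports large gains on such data.

To state the problem, let $y\in\mathbb R^n$ and $Z=[Z_1,\dots,Z_J]\in\mathbb R^{n\times p}$, where $J\ge2$ and $Z_j^\top Z_j=I_{p_j}$. The group lasso minimizes
$$\|y-Z\theta\|^2+2\sum_j\alpha_j\|\theta_j\|. \tag{1}$$
The usual choice is $\alpha_j=n\lambda\sqrt{p_j}$, but any positive values are allowed here. With $P_j:=Z_jZ_j^\top$, FMM minimizes the convex function
$$g(\gamma):=y^\top G(\gamma)y+\sum_j\alpha_j^2\gamma_j,\qquad G(\gamma):=\Big(I+\sum_j\gamma_jP_j\Big)^{-1}, \tag{2}$$
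over $\gamma\in\mathbb R^J_+$. A minimizer $\hat\gamma$ gives the solution $\hat\theta_j=\hat\gamma_jZ_j^\top G(\hat\gamma)y$ of (1). The update is
$$\gamma_j^+=\Big[\gamma_j+(\gamma_j+w_j)\frac{\tau_j-\alpha_j}{\alpha_j}\Big]_+,\qquad \tau_j:=\|Z_j^\top G(\gamma)y\|. \tag{3}$$
The weights $w_j\ge0$ sum to one and are chosen at each iteration to give the lowest majorizing bound. FMM establishes convergence when $\hat\gamma$ is unique, and leaves rates to future work.

With $w=0$, the update (3) is iteratively reweighted least squares (IRLS). For the related basis pursuit problem, Kümmerle et al. (2021) prove a global IRLS rate of the form $1-c/p$ under a null space property. For the group lasso, Poon and Peyré (2021) bound the Hessian of $g$ in the variables $\sqrt{\gamma_j}$. Their lower bound degenerates as the smallest nonzero coefficient tends to zero. Shifting a multiplicative update by a share of a background term goes back at least to Fessler and Hero (1995). The greedy choice of weights is related to steepest descent in the $\ell_1$ norm (Nutini et al., 2015; Song et al., 2017; Moucer et al., 2024), whose contraction factor on a well-conditioned problem is about $1-c/p$. These results suggest an iteration count linear in the dimension.

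In this paper, we show that the combination in (3) does much better, and we find how much. Table 1 summarizes the answer. The upper bounds extend to designs with $p>n$, in terms of the smallest eigenvalue of the activated groups.

**Table 1:** Local halving time under Assumption 4.1. The first three rows hold in expectation, and the last with probability at least $1-2/J$.

| Weights | Total weight | Iterations |
|---|---|---|
| Fixed in advance (for example, zero or uniform) | at most 1 | at least $cJ$ |
| Chosen in any way | at most 1 | at least $c\sqrt J$ |
| Optimal weights of FMM | 1 | at most $C\sqrt J$ |
| $w_j=c/\ln J$ for all $j$ | $cJ/\ln J$ | at most $C\ln J$ |

Section 2 reviews the algorithm. Section 3 determines its local complexity for fixed data, and Section 4 treats the Gaussian linear model. Section 5 concludes. All proofs are in the supplementary sections.

## 2 The MM Algorithm

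As in the convergence theorem of FMM, we assume that $G(\gamma)y$ is computed exactly. Write $\Delta(\gamma):=g(\gamma)-\min g$ and $\Delta_t:=\Delta(\gamma^{(t)})$. Call $w\in\mathbb R_+^J$ *admissible* if $\sum_jw_j\le1$.

At a given $\gamma$, define for scalars $x,w\ge0$
$$q_j(x,w):=(x-\gamma_j)(\tau_j^2-\alpha_j^2)-\frac{\tau_j^2(x-\gamma_j)^2}{x+w},\qquad \phi_j(w):=\max_{x\ge0}q_j(x,w),$$
with $0/0=0$. The surrogate of FMM equals $g(\gamma)-\sum_jq_j(x_j,w_j)$, and the maximum above is attained at (3). Substitution gives
$$\phi_j(w)\le(\gamma_j+w)(\tau_j-\alpha_j)^2, \tag{4}$$
with equality unless the bracket in (3) is negative. In particular, equality holds at $w=0$. The function $\phi_j$ is nonnegative and nondecreasing. It is concave because $q_j$ is jointly concave.

The following lemma recovers the majorization and shows that the same family of surrogates also contains a minorizer.

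**Lemma 2.1** (Two-Sided Bounds). *For $x\in\mathbb R_+^J$, let $v$ have blocks $v_j=(x_j-\gamma_j)Z_j^\top G(\gamma)y$. Then*
$$g(\gamma)-g(x)=\sum_j(x_j-\gamma_j)(\tau_j^2-\alpha_j^2)-v^\top Z^\top G(x)Zv. \tag{5}$$
*This is at least $\sum_jq_j(x_j,w_j)$ for every admissible $w$. If $Z^\top Z\succeq\mu I$ with $\mu>0$, it is at most $\sum_jq_j(x_j,1/\mu)$.*

An admissible step therefore lowers $g$ by at least $\sum_j\phi_j(w_j)$. The *optimal rule* of FMM maximizes this sum over the simplex. More generally, a *rule* assigns a sequence of weights $w^{(0)},w^{(1)},\dots$ to the data and the starting point. It may look ahead or use the solution. A rule is admissible if all its weight vectors are.

## 3 Local Convergence

The KKT conditions of (2) state that $\hat r:=G(\hat\gamma)y$ and $\hat\tau_j:=\|Z_j^\top\hat r\|$ satisfy
$$y=\hat r+\sum_j\hat\gamma_jP_j\hat r,\qquad \hat\tau_j\le\alpha_j,\qquad \hat\gamma_j(\alpha_j-\hat\tau_j)=0. \tag{6}$$
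Thus $\hat r$ is the projection of $y$ onto the convex set $\{r:\|Z_j^\top r\|\le\alpha_j\text{ for all }j\}$. Let $\mathcal A:=\{j:\hat\tau_j=\alpha_j\}$, and let $U$ have the unit columns $u_j:=P_j\hat r/\alpha_j$, $j\in\mathcal A$. If these columns are linearly independent, then $\hat\gamma$ is unique.

Call $y$ *regular* if $\mathcal A\ne\emptyset$, the columns of $U$ are independent, and $\hat\gamma_j>0$ on $\mathcal A$. Independence is automatic if $Z$ has full column rank, or for the lasso with columns in general position (Tibshirani, 2013). Given independence, positivity fails only on a null set, by Lemma C.1. For regular $y$, define
$$D:=\operatorname{diag}(\hat\gamma_j)_{j\in\mathcal A},\qquad M:=U^\top G(\hat\gamma)U,\qquad \mu_{\mathcal A}:=\lambda_{\min}(Z_{\mathcal A}^\top Z_{\mathcal A}).$$

### 3.1 Optimal Weights

The *local halving time* $T(\pi)$ of a rule $\pi$ is the least integer $T$ such that
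$$\limsup_{\gamma^{(0)}\to\hat\gamma}\Delta_T/\Delta_0\le 1/2,$$
or infinity if there is none. Write $T_{\rm opt}$ for its value under the optimal rule. Define
$$\chi:=\min_{0\ne z\in\mathbb R^{\mathcal A}}\frac{z^\top Dz+\|z\|_\infty^2}{z^\top M^{-1}z}. \tag{7}$$
The first term in the numerator comes from IRLS. The second is the greedy term familiar from Nutini et al. (2015).

**Theorem 3.1** (Local Optimality). *Let $y$ be regular. The optimal rule satisfies $\limsup_{\gamma\to\hat\gamma}\Delta(\gamma^+)/\Delta(\gamma)\le1-\chi$. Every admissible rule $\pi$ satisfies $T(\pi)\ge1/(8\chi)$. Consequently,*
$$T_{\rm opt}\le\lceil(\ln2)/\chi\rceil\le6\,T(\pi).$$

### 3.2 The Water Level

Define the *water level* $\ell>0$ by $\sum_{j\in\mathcal A}[\ell-\hat\gamma_j]_+=1$. It is the height reached when one unit of weight is poured over the smallest coefficients. Equivalently,
$$\ell=\min_{\emptyset\ne S\subseteq\mathcal A}\frac{1+\sum_{j\in S}\hat\gamma_j}{|S|}. \tag{8}$$

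**Theorem 3.2** (Water-Filling). *Let $y$ be regular, and let $\kappa:=\min_j[(U^\top U)^{-1}]_{jj}\ge1$. Then*
$$\frac{\mu_{\mathcal A}\ell}{1+\mu_{\mathcal A}\ell}\le\chi\le\frac{\ell}{\kappa}.$$

For example, take the lasso with $Z^\top Z=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$, the population matrix in the main simulations of FMM. If $k=|\mathcal A|\ge2$, then $\mu_{\mathcal A}=1-\rho$ and $\kappa\ge(1-1/k)/(1-\rho)$. Hence
$$\frac{(1-\rho)\ell}{1+\ell}\le\chi\le\frac{(1-\rho)\ell}{1-1/k}.$$
The large eigenvalue $1+(J-1)\rho$ does not enter.

## 4 Convergence under the Linear Model

From now on, $Z$ and $\theta^*$ are fixed, and
$$y=Z\theta^*+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I),\qquad \xi_j:=\|Z_j^\top\epsilon\|/\sigma.$$
Some results use the following assumption.

**Assumption 4.1** (Noise-Level Regime). *There are constants $\mu>0$ and $b,d\ge1$ such that $Z^\top Z\succeq\mu I$, $\|\theta^*\|^2\le bJ\sigma^2$, and, for all $j$, $p_j\le d$ and $\sigma/b\le\alpha_j\le b\sigma$.*

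Under this assumption, $c$ and $C$ denote positive constants that depend only on $(\mu,b,d)$. The largest eigenvalue of $Z^\top Z$ may be of order $J$.

### 4.1 The Square-Root Law

The noise places about $Jx$ of the coefficients $\hat\gamma_j$ in $(0,x]$. The smallest is then about $1/J$, which limits IRLS. Raising all of them to height $x$ takes weight about $Jx^2$, so one unit reaches height $J^{-1/2}$. The next theorem makes this precise.

**Theorem 4.1** (Square-Root Law).

*(a) For every design and signal,*
$$\mathbb E[\mu_{\mathcal A}T_{\rm opt};\ y\text{ regular}]\le2+2\sqrt N,\qquad N:=\sum_j\frac{\alpha_j}{\sigma}\,\mathbb E[\xi_j;\ j\in\mathcal A].$$
*With $\bar k:=\mathbb E|\mathcal A|$,*
$$N\le\frac{\max_j\alpha_j}{\sigma}\,\bar k\Big(\max_j\sqrt{p_j}+\sqrt{2\ln(J/\bar k)}\Big).$$

*(b) Under Assumption 4.1, with probability at least $c$, the response is regular and every admissible rule has $T(\pi)\ge c\sqrt J$.*

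*(c) Under Assumption 4.1, let $\pi$ be an admissible sequence of weights that depends neither on $y$ nor on the starting point. With probability at least $c$, the response is regular and $T(\pi)\ge J/50$.*

Under Assumption 4.1 we have $N\le b\sqrt d\,J$. The expected halving time of the optimal rule is therefore of exact order $\sqrt J$ for every design in this class.

### 4.2 Global Convergence

The square-root rate does not require the activated set to have been identified.

**Theorem 4.2** (Global Iteration Bound). *Suppose $Z^\top Z\succeq\mu I$ with $\mu>0$. Put $N_0:=\max\{J,\sum_j\alpha_j\sqrt{p_j}/\sigma\}$ and fix $0<\delta<\bar\Delta$. There is a random variable $T^*=T^*(y)$ such that, from every start with $\Delta_0\le\bar\Delta$, the optimal rule reaches $\Delta_t\le\delta$ within $T^*$ iterations, and*
$$\mathbb E\,T^*\le\frac{10}{\mu}\left[5\Big(\frac{N_0^2\bar\Delta}{\mu\min_j\alpha_j^2}\Big)^{1/3}+\sqrt{N_0}\,\Big\lceil\log_2\frac{\bar\Delta}{\delta}\Big\rceil\right].$$

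The next result shows that the cube-root term is necessary. It also shows that the optimality in Theorem 3.1 fails far from the solution.

**Proposition 4.1** (Distant Starts). *Let $Z=I_J$ and $p_j=\alpha_j=1$.*

*(a) Let $y\sim\mathcal N(0,I)$ and $J^{-2}\le\bar\Delta\le J$. With probability at least $c$, there is a start with $c\bar\Delta\le\Delta_0\le\bar\Delta$ from which the optimal rule needs at least $c(J^2\bar\Delta)^{1/3}$ iterations to halve the gap. Here $c$ is absolute.*

*(b) Let the $|y_j|$ be distinct points of $[2,3]$, and let $\gamma^{(0)}=0$. To halve the gap, the optimal rule needs at least $J/8$ iterations. The weights $w_j=1/J$ need at most $\lceil\log_{4/3}(2J)\rceil$.*

### 4.3 Weights Beyond the Simplex

The constraint $\sum_jw_j\le1$ guards against many correlated groups moving together. Near the solution, the noise already limits this effect. We show that the activated coefficients dominate suitably scaled independent uniform variables. As a result, $G(\hat\gamma)$ damps every direction shared by many activated groups, and much larger weights can be used.

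**Theorem 4.3** (Constant Weights). *Consider (3) with $w_j=\omega>0$ for all $j$.*

*(a) For any design and signal, put*
$$\Lambda:=\max\Big\{\ln J,\ \max_j\frac{\alpha_j}{\sigma}\big(\sqrt{p_j}+2\sqrt{\ln J}\big)\Big\}.$$
*Outside an event of probability at most $2/J$, every regular $y$ satisfies $M\preceq3\Lambda I$. In that case, if $\mu_{\mathcal A}>0$ and $\omega\le1/(6\Lambda)$, the local halving time is at most $\lceil1/(2\mu_{\mathcal A}\omega)\rceil$.*

*(b) Under Assumption 4.1, let $\omega\le c(\ln J)^{-3/2}$. With probability at least $1-3/J$,*
$$\Delta(\gamma^+)\le(1-\mu\omega/2)\,\Delta(\gamma)\qquad\text{for every }\gamma\text{ with }\Delta(\gamma)\le\sigma^2.$$

For bounded group sizes, $\Lambda=O(\ln J)$ even at the usual sparse-regression penalty $\alpha_j\asymp\sigma\sqrt{\ln J}$. In the region covered by (b), constant weights halve the gap in $O(\ln^{3/2}J)$ iterations. The optimal weights can need order $J^{2/3}$ there, by Proposition 4.1(a). One admissible step from the solution at a penalty larger by a factor $1+cJ^{-1/2}$ enters this region (supplementary Section A).

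Constant weights need not give descent elsewhere. A safeguard is to compute both updates and keep the one with smaller $g$. This takes two linear solves per iteration. It retains Theorems 4.2 and 4.3, because their proofs bound one step at a time.

## 5 Conclusions

One unit of weight reduces the local complexity of the MM algorithm from at least order $J$ to order $\sqrt J$, and no allocation of that unit does better. Removing the constraint on the total weight reduces the complexity to $O(\ln J)$, with the same updating formula.

These results count exact linear solves and compare methods of the form (3). We have not run numerical experiments, and we do not claim that the logarithmic factors are sharp. It remains open whether some choice of weights achieves a polylogarithmic iteration count from an arbitrary start.

## References

FMM. *A Fast MM Algorithm for Group Lasso*. Manuscript with supplementary materials.

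Fessler, J. A. and Hero, A. O. (1995). Penalized maximum-likelihood image reconstruction using space-alternating generalized EM algorithms. *IEEE Transactions on Image Processing*, 4(10):1417–1429.

Kümmerle, C., Mayrink Verdun, C., and Stöger, D. (2021). Iteratively reweighted least squares for basis pursuit with global linear convergence rate. In *Advances in Neural Information Processing Systems*.

Moucer, C., Taylor, A. B., and Bach, F. (2024). Geometry-dependent matching pursuit: a transition phase for convergence on linear regression and LASSO. *arXiv:2403.03072*.

Nutini, J., Schmidt, M., Laradji, I., Friedlander, M., and Koepke, H. (2015). Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *International Conference on Machine Learning*.

Poon, C. and Peyré, G. (2021). Smooth bilevel programming for sparse regularization. In *Advances in Neural Information Processing Systems*.

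Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139:3921–3927.

Song, C., Cui, S., Jiang, Y., and Xia, S.-T. (2017). Accelerated stochastic greedy coordinate descent by soft thresholding projection onto simplex. In *Advances in Neural Information Processing Systems*.

Sun, R. and Ye, Y. (2021). Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 185:487–520.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7:1456–1490.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society: Series B*, 68(1):49–67.

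Zhou, Q. and Min, S. (2017). Estimator augmentation with applications in high-dimensional group inference. *Electronic Journal of Statistics*, 11(2):3039–3080.

---

# Supplementary Materials

Throughout, $K:=Z^\top Z$ and $D_x:=\operatorname{blkdiag}(x_jI_{p_j})$. The diagonal blocks of $K$ are identities, so $\mu,\mu_{\mathcal A}\le1$.

## A Proof of the Two-Sided Bounds

If $B$ has full column rank and $E\succeq0$, the push-through identity gives
$$B^\top(I+BEB^\top)^{-1}B=\big((B^\top B)^{-1}+E\big)^{-1}. \tag{A.1}$$

*Proof of Lemma 2.1.* Put $G=G(\gamma)$ and $E=\sum_j(x_j-\gamma_j)P_j$. Applying the resolvent identity twice gives
$$G(x)=G-GEG+GEG(x)EG.$$
Since $EGy=Zv$, this proves (5).

For admissible $w$ we have $G(x)^{-1}\succeq\sum_j(x_j+w_j)P_j$. Therefore,
$$v^\top Z^\top G(x)Zv=\max_u\big\{2u^\top Zv-u^\top G(x)^{-1}u\big\}\le\sum_j\frac{\|v_j\|^2}{x_j+w_j},$$
where we maximized over each $Z_j^\top u$ separately. If $K\succeq\mu I$, then (A.1) gives $Z^\top G(x)Z\succeq(D_x+I/\mu)^{-1}$, which proves the other bound. □

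We record two consequences when $K\succeq\mu I$. Taking $x=\hat\gamma$, and using concavity of $\phi_j$, gives
$$\Delta(\gamma)\le\sum_jq_j(\hat\gamma_j,1/\mu)\le\sum_j\phi_j(1/\mu),\qquad \phi_j(w)\ge\mu w\,\phi_j(1/\mu)\quad(0\le w\le1). \tag{A.2}$$
Exchanging the roles of $\gamma$ and $\hat\gamma$, and using (6), gives
$$\Delta(\gamma)\ge\sum_j\gamma_j(\alpha_j^2-\hat\tau_j^2)+\sum_j\frac{\hat\tau_j^2(\gamma_j-\hat\gamma_j)^2}{\gamma_j+1/\mu}. \tag{A.3}$$

For the warm start in Section 4.3, suppose $\gamma$ solves the problem with penalties $(1+\eta)\alpha_j$, where $\eta>0$. Then $\tau_j\le(1+\eta)\alpha_j$, with equality if $\gamma_j>0$. After one admissible step, the gap is at most
$$\sum_j[\phi_j(1/\mu)-\phi_j(0)]\le\eta^2\sum_j\alpha_j^2/\mu.$$
Under Assumption 4.1, this is at most $\sigma^2$ when $\eta\le cJ^{-1/2}$.

## B Proof of the Local Rates

For regular $y$,
$$D+(U^\top U)^{-1}\preceq M^{-1}\preceq D+I/\mu_{\mathcal A}, \tag{B.1}$$
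where the second inequality requires $\mu_{\mathcal A}>0$. The first follows from $G(\hat\gamma)^{-1}\succeq I+UDU^\top$ and (A.1). For the second, write $U=Z_{\mathcal A}V$, where $V$ is block diagonal with unit columns. Applying (A.1) to $Z_{\mathcal A}$ and multiplying by $V^\top$ and $V$ gives $M\succeq(D+I/\mu_{\mathcal A})^{-1}$.

Since $U^\top U$ has unit diagonal, $\kappa\ge1$ and $(M^{-1})_{jj}\ge\hat\gamma_j+\kappa$. Taking a coordinate vector in (7) shows that $\chi\le1$.

Next, $\partial_jg=\alpha_j^2-\tau_j^2$, and $\partial_j\partial_kg(\hat\gamma)=2\alpha_j\alpha_kM_{jk}$ for $j,k\in\mathcal A$. Put
$$e_j:=\alpha_j(\gamma_j-\hat\gamma_j)\quad(j\in\mathcal A),\qquad L:=\sum_{j\notin\mathcal A}\gamma_j(\alpha_j^2-\hat\tau_j^2).$$
The coefficients of $L$ are positive and $M\succ0$. As $\gamma\to\hat\gamma$, Taylor's theorem therefore gives
$$\Delta=(1+o(1))(L+e^\top Me),\qquad \gamma_j=O(\Delta)\ \ (j\notin\mathcal A),\qquad \alpha_j-\tau_j=(Me)_j+O(\Delta)\ \ (j\in\mathcal A). \tag{B.2}$$
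Since $g$ is coercive with a unique minimizer, $\Delta\to0$ implies $\gamma\to\hat\gamma$. Thus all iterates of an admissible rule tend to $\hat\gamma$ as the starting point does. For $j\in\mathcal A$, the bracket in (3) is then positive, and (4) is an equality.

*Proof of Theorem 3.1.* For the upper bound, put $z_j=\alpha_j-\tau_j$ on $\mathcal A$. Give weight $\sqrt\Delta$ to each $j\notin\mathcal A$, and give the remainder to an index maximizing $|z_j|$. For $j\notin\mathcal A$,
$$\phi_j(\sqrt\Delta)\ge q_j(0,\sqrt\Delta)=\gamma_j(\alpha_j^2-\hat\tau_j^2)+o(\Delta).$$
The optimal rule has at least as large a value of $\sum_j\phi_j(w_j)$. By (7) and (B.2), it lowers $g$ by at least
$$L+z^\top Dz+\|z\|_\infty^2-o(\Delta)\ge L+\chi\,e^\top Me-o(\Delta)\ge\chi\Delta-o(\Delta).$$
Hence $T_{\rm opt}\le\lceil(\ln2)/\chi\rceil$.

For the lower bound, fix $T$ and any nonzero $z\in\mathbb R^{\mathcal A}$. Start with $e=\eta M^{-1}z$ and $\gamma_j^{(0)}=0$ outside $\mathcal A$, and let $\eta\downarrow0$. Then
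$$\Delta_0=(1+o(1))\eta^2z^\top M^{-1}z,\qquad \partial_jg(\gamma^{(0)})=2\alpha_j\eta(z_j+o(1))\quad(j\in\mathcal A).$$
By convexity, $\Delta_0-\Delta_T\le\nabla g(\gamma^{(0)})^\top(\gamma^{(0)}-\gamma^{(T)})$. The terms with $j\notin\mathcal A$ are nonpositive. Using (3), Cauchy–Schwarz, and the guaranteed decrease at each step, we get
$$\begin{aligned}\Delta_0-\Delta_T&\le2\eta\sum_{t<T}\sum_{j\in\mathcal A}|z_j+o(1)|\,(\gamma_j^{(t)}+w_j^{(t)})\,|\tau_j^{(t)}-\alpha_j|\\&\le2\eta\Big[\sum_{t<T}\sum_{j\in\mathcal A}(\hat\gamma_j+w_j^{(t)})z_j^2+o(1)\Big]^{1/2}(\Delta_0-\Delta_T)^{1/2}.\end{aligned}$$
Thus, uniformly over admissible weights,
$$1-\frac{\Delta_T}{\Delta_0}\le\frac{4\sum_{t<T}\sum_{j\in\mathcal A}(\hat\gamma_j+w_j^{(t)})z_j^2}{z^\top M^{-1}z}+o(1). \tag{B.3}$$
For a minimizer $z$ of (7), the right side is at most $4T\chi+o(1)$. This gives $T(\pi)\ge1/(8\chi)$. The last claim follows because $8\ln2<6$ and $T(\pi)$ is an integer. □

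*Proof of Theorem 3.2.* The lower bound is trivial if $\mu_{\mathcal A}=0$. Otherwise, since $\sum_j[\ell-\hat\gamma_j]_+=1$,
$$z^\top Dz+\|z\|_\infty^2\ge\sum_j\max(\ell,\hat\gamma_j)z_j^2\ge\frac{\ell}{\ell+1/\mu_{\mathcal A}}\sum_j(\hat\gamma_j+1/\mu_{\mathcal A})z_j^2.$$
Now apply (B.1).

For the upper bound, let $S$ attain (8). Let $z$ have independent random signs on $S$ and zeros elsewhere. The numerator of (7) equals $|S|\ell$, while the denominator has mean at least $|S|\kappa$. Some choice of signs gives $\chi\le\ell/\kappa$. □

## C Distribution of the Small Coefficients

Let $\mathcal U$ be the event that the columns of $U$ are independent. It is determined by $\hat r$. For the purpose of conditioning, set $\hat\gamma=0$ outside $\mathcal U$.

Define $\Phi_{j,t}(y):=y+tP_j\hat r(y)$ for $t\ge0$. On $\mathcal U\cap\{j\in\mathcal A\}$, the conditions (6) show that this map adds $t$ to $\hat\gamma_j$. It leaves $\hat r$ and the other coefficients unchanged.

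The map sends each translate of the range of $P_j$ into itself. If $y,y'$ lie in the same translate, monotonicity of the projection $\hat r$ gives
$$(\Phi_{j,t}y-\Phi_{j,t}y')^\top(y-y')\ge\|y-y'\|^2.$$
So the map has a 1-Lipschitz inverse on its image in each translate. By Fubini's theorem,
$$\int f\circ\Phi_{j,t}\,dy\le\int f\,dy\qquad\text{for every Borel }f\ge0. \tag{C.1}$$

**Lemma C.1** (Upper Bound). *Let $H\subseteq\mathcal U\cap\{j\in\mathcal A\}$ be an event determined by $\hat r$ and $(\hat\gamma_k)_{k\ne j}$. For every design and $x>0$,*
$$\mathbb P(H,\ \hat\gamma_j\le x)\le x\,\frac{\alpha_j}{\sigma}\,\mathbb E[\xi_j;H].$$

*Proof.* Put $B=H\cap\{\hat\gamma_j\le x\}$, $a=\alpha_j/\sigma$, and $\zeta=u_j^\top\epsilon/\sigma\le\xi_j$. On $B$, the map $\Phi_{j,t}$ changes $\zeta$ to $\zeta+at$. It multiplies the Gaussian density by $e^{\zeta^2/2-(\zeta+at)^2/2}$. Hence (C.1) gives
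$$\mathbb E\big[[\zeta+at]_+e^{\zeta^2/2-(\zeta+at)^2/2};B\big]\le\mathbb E\big[[\zeta]_+;\ H,\ t\le\hat\gamma_j\le t+x\big].$$
Integrate over $t\ge0$. The left side becomes $a^{-1}\mathbb E[e^{(\zeta^2-[\zeta]_+^2)/2};B]\ge\mathbb P(B)/a$. The right side is at most $x\,\mathbb E[\xi_j;H]$. □

The proof also covers a single group with identity design. In that case it gives, for $W\sim\mathcal N(m,\sigma_0^2I_k)$ and $r,h>0$,
$$\mathbb P(r\le\|W\|\le r+h)\le h\sqrt k/\sigma_0. \tag{C.2}$$
By conditioning on an independent Gaussian summand, (C.2) also holds when the covariance is at least $\sigma_0^2I$.

For a lower bound we use the joint density of the estimator and its subgradient, an idea developed by Zhou and Min (2017). Whenever Assumption 4.1 is in force, we rescale $y$, $\theta^*$ and the $\alpha_j$ so that $\sigma=1$. This does not change the iterates. Put
$$s_j:=Z_j^\top\hat r,\qquad \nu_j:=\hat\theta_j+s_j,\qquad a_j:=Z_j^\top\epsilon-\nu_j.$$
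Then $s_j$ is the projection of $\nu_j$ onto the ball of radius $\alpha_j$, and $\hat\gamma_j=[\|\nu_j\|/\alpha_j-1]_+$.

**Lemma C.2** (Lower Bound). *Under Assumption 4.1, $a_j$ is a function of $\nu_{\neg j}:=(\nu_k)_{k\ne j}$. For $0\le t_1<t_2\le R$,*
$$\mathbb P(t_1<\hat\gamma_j\le t_2\mid\nu_{\neg j})\ge c_R(t_2-t_1)\,e^{-2bR\|a_j\|}\,\mathbb P(\hat\gamma_j\le R\mid\nu_{\neg j}),$$
*where $c_R>0$ depends only on $(R,\mu,b,d)$ and is nonincreasing in $R$.*

*Proof.* The KKT conditions read $Z^\top\epsilon=K(\hat\theta-\theta^*)+s$. Since $K_{jj}=I$, the vector $a_j$ does not depend on $\nu_j$. By existence and uniqueness of the solution, the map $\nu\mapsto Z^\top\epsilon$ is a Lipschitz bijection of $\mathbb R^p$. Since $Z^\top\epsilon\sim\mathcal N(0,K)$, the density of $\nu$ is proportional to
$$\exp\Big\{-\tfrac12(\hat\theta-\theta^*)^\top K(\hat\theta-\theta^*)-s^\top(\hat\theta-\theta^*)-\tfrac12s^\top K^{-1}s\Big\}\det Q.$$
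Here $Q=I-E+E^{1/2}KE^{1/2}$, and $E=\partial\hat\theta/\partial\nu$ is block diagonal with $0\preceq E\preceq I$.

We have $Q\succeq\mu I$ and $Q_{jj}=I$. The submatrix omitting block $j$ does not depend on $\nu_j$, and its Schur complement lies between $\mu I$ and $I$. Therefore $\det Q$ varies with $\nu_j$ by a factor of at most $\mu^{-d}$.

Up to a term free of $\nu_j$, the exponent is
$$-a_j^\top\hat\theta_j-m^\top s_j-\tfrac12\|\hat\theta_j\|^2-s_j^\top\hat\theta_j-\tfrac12s_j^\top(K^{-1})_{jj}s_j,$$
where $m$ depends only on $\nu_{\neg j}$. On $\{\hat\gamma_j\le R\}$, the last three terms are bounded and $|a_j^\top\hat\theta_j|\le bR\|a_j\|$. On this set, the conditional density is thus a fixed multiple of $e^{-m^\top s_j}$, up to factors $(C_Re^{bR\|a_j\|})^{\pm1}$.

Let $A$ be the average of $e^{-m^\top u}$ over the sphere $\|u\|=\alpha_j$. The average of $e^{-m^\top s_j}$ over a sphere $\|\nu_j\|=r$ equals $A$ for $r\ge\alpha_j$. It is at most $A$ for $r<\alpha_j$, because by symmetry it is an average of hyperbolic cosines. The shell $\{t_1<\hat\gamma_j\le t_2\}$ occupies at least a fraction $(t_2-t_1)(1+R)^{-d}$ of the ball $\{\hat\gamma_j\le R\}$. Comparing the integrals over these two sets proves the lemma. □

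## D Proof of the Square-Root Law

Gaussian concentration for the 1-Lipschitz function $\xi_j$ of $\epsilon/\sigma$ gives
$$\mathbb E\,e^{t(\xi_j-\sqrt{p_j})}\le e^{t^2/2},\qquad t\ge0. \tag{D.1}$$

*Proof of Theorem 4.1.* For (a), let $n(x)=\#\{j\in\mathcal A:\hat\gamma_j\le x\}$. If $\ell\le x$, the definition of $\ell$ gives $1\le\ell\,n(x)$. In all cases, $1/\ell\le1/x+n(x)$. Lemma C.1 gives $\mathbb E[n(x);\mathcal U]\le Nx$. Theorems 3.1 and 3.2 give $\mu_{\mathcal A}T_{\rm opt}\le2+1/\ell$. The first claim follows with $x=N^{-1/2}$.

For the bound on $N$, put $m=\bar k^{-1}\sum_j\mathbb E[\xi_j-\sqrt{p_j};\,j\in\mathcal A]$. Jensen's inequality and (D.1) give $e^{tm}\le(J/\bar k)e^{t^2/2}$ for all $t\ge0$. Hence $m\le\sqrt{2\ln(J/\bar k)}$.

For (b) and (c), we count small coefficients by the second moment method. The identity $\hat\theta=\theta^*+K^{-1}(Z^\top\epsilon-s)$ gives $\mathbb E\sum_j\hat\gamma_j^2\le CJ$. Also $\mathbb E\,\xi_j^2\le d$. By Markov's inequality, there are a constant $R\ge1$ and a deterministic set $\mathcal J$ of at least $3J/4$ indices such that
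$$\mathbb P(\hat\gamma_j\le R,\ \xi_j\le R)\ge1/2,\qquad j\in\mathcal J.$$
On this event, $\|a_j\|\le R':=R+b(1+R)$. For $1/J\le x\le1$, define
$$B_j:=\{0<\hat\gamma_j\le x,\ \|a_j\|\le R'\}.$$
Lemma C.2 gives $\mathbb P(B_j)\ge cx$ for $j\in\mathcal J$.

Now let $j\ne k$ and $t,t'\in[0,1]$. On $B_j\cap B_k$ we have $\xi_j,\xi_k\le R'+2b$. The map $\Phi_{j,t}\circ\Phi_{k,t'}$ adds $t\alpha_ju_j+t'\alpha_ku_k$ to $y$, so it multiplies the Gaussian density by at least a constant. By (C.1),
$$c\,\mathbb P(B_j\cap B_k)\le\mathbb P(t<\hat\gamma_j\le t+x,\ t'<\hat\gamma_k\le t'+x).$$
Integrating over $t$ and $t'$ gives $\mathbb P(B_j\cap B_k)\le Cx^2$.

Let $\mathcal J'\subseteq\mathcal J$ be deterministic with $|\mathcal J'|\ge J/2$, and put $X=\sum_{j\in\mathcal J'}\mathbf 1_{B_j}$. Then $\mathbb EX\ge cJx$ and $\mathbb EX^2\le\mathbb EX+CJ^2x^2\le C(\mathbb EX)^2$. The Paley–Zygmund inequality yields
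$$\mathbb P(X\ge cJx)\ge c. \tag{D.2}$$
On this event $y$ is almost surely regular, by Lemma C.1.

For (b), take $x=J^{-1/2}$. On the event in (D.2), formula (8) gives $\ell\le x+1/X\le CJ^{-1/2}$. Theorems 3.1 and 3.2 give $T(\pi)\ge1/(8\ell)$.

For (c), we may assume $J\ge50$. Put $T=\lfloor J/50\rfloor$. Form $\mathcal J'$ by removing from $\mathcal J$ the at most $J/4$ indices with $\sum_{t<T}w_j^{(t)}>4T/J$. By (D.2) with $x=1/J$, with probability at least $c$ some $j\in\mathcal J'$ has $0<\hat\gamma_j\le1/J$. Take $z$ in (B.3) to be the $j$th coordinate vector. Then
$$1-\Delta_T/\Delta_0\le20T/J+o(1)\le2/5+o(1).$$
Since $\Delta_t$ is nonincreasing, $T(\pi)>T$. □

## E Proof of Global Convergence

*Proof of Theorem 4.2.* Fix $0<x<1$, write $\alpha=\min_j\alpha_j$, and define
$$m(x):=\#\{j:\hat\gamma_j\le2x,\ \hat\tau_j>(1-\mu x)\alpha_j\}.$$
We first show that $\mathbb E\,m(x)\le3N_0x$. By Lemma C.1, the indices in $\mathcal A$ contribute at most $2N_0x$.

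If $j\notin\mathcal A$, then $\hat\tau_j=\|Z_j^\top(y-Z_{\neg j}\tilde\theta)\|$, where $\tilde\theta$ solves (1) without group $j$. This solution is a function of $Z_{\neg j}^\top y$. Given $Z_{\neg j}^\top y$, the vector inside the norm is Gaussian. Its covariance is $\sigma^2$ times a Schur complement in $K$, so it is at least $\mu\sigma^2I$. By (C.2), the indices outside $\mathcal A$ contribute at most $N_0x$.

Next, fix $\gamma$ with gap $\Delta$. We bound the terms $q_j=q_j(\hat\gamma_j,1/\mu)$ of (A.2) in three cases.

*Case 1: $\gamma_j\ge x$.* By (4),
$$q_j\le(\gamma_j+1/\mu)(\tau_j-\alpha_j)^2\le\frac{2}{\mu x}\phi_j(0).$$

*Case 2: $\gamma_j<x$ and $\hat\tau_j\le(1-\mu x)\alpha_j$.* Here $\hat\gamma_j=0$, so
$$q_j\le\gamma_j(\alpha_j^2-\tau_j^2)\le2\gamma_j\alpha_j(\alpha_j-\tau_j)\le\frac{\mu x}{2}\gamma_j\alpha_j^2+\frac{2}{\mu x}\phi_j(0).$$
Since $\mu x\alpha_j^2\le\alpha_j^2-\hat\tau_j^2$, the first terms on the right sum to at most $\Delta/2$, by (A.3).

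*Case 3: the remaining indices.* Let their number be $k$. Each one not counted by $m(x)$ has $\gamma_j<x$ and $\hat\gamma_j>2x$, so it contributes at least $\mu\alpha^2x^2/2$ to (A.3). Thus
$$k\le m(x)+\frac{2\Delta}{\mu\alpha^2x^2}.$$
For these indices, (A.2) gives $q_j\le(k/\mu)\phi_j(1/k)$.

Give weight $1/k$ to the indices in Case 3 and zero to the others. Summing the three cases gives $\Delta/2\le\mu^{-1}(2/x+k)\sum_j\phi_j(w_j)$. The optimal rule therefore satisfies
$$\Delta(\gamma^+)\le\Big(1-\frac{\mu}{4/x+2k}\Big)\Delta.$$

Suppose the gap is at most $\mu\alpha^2h$. Since $\lceil Y\ln2\rceil\le Y$ for $Y\ge4$, the gap falls to $\mu\alpha^2h/2$ within $\mu^{-1}(4/x+2m(x)+4h/x^2)$ iterations. The mean of this number is at most
$$\mu^{-1}(4/x+6N_0x+4h/x^2). \tag{E.1}$$
The bound (E.1) is also valid for $x\ge1$. Indeed, comparison with uniform weights in (A.2) shows that $2J/\mu$ iterations always halve the gap.

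Choose $x=\max\{N_0^{-1/2},(h/N_0)^{1/3}\}$. Then (E.1) is at most $10\mu^{-1}[\sqrt{N_0}+(N_0^2h)^{1/3}]$. Sum over $h=2^{-i}\bar\Delta/(\mu\alpha^2)$ for $0\le i<\lceil\log_2(\bar\Delta/\delta)\rceil$, and use $\sum_{i\ge0}2^{-i/3}<5$. □

*Proof of Proposition 4.1.* Here $\hat\gamma_j=[|y_j|-1]_+$, and an activated coordinate contributes $(\gamma_j-\hat\gamma_j)^2/(1+\gamma_j)$ to the gap. Suppose $\gamma$ equals $\hat\gamma$ except on a set $S$ of activated coordinates, where it vanishes. Then $\phi_j(w)=w\hat\gamma_j^2$ on $S$, and $\phi_j=0$ elsewhere. If these $\hat\gamma_j$ are distinct, the optimal rule restores the largest one and changes nothing else. If they are also within a factor of two of each other, halving the gap takes at least $|S|/8$ iterations.

For (a), put $x=(\bar\Delta/J)^{1/3}\in[1/J,1]$. The number of $j$ with $x/2<\hat\gamma_j\le x$ is binomial with mean at least $cJx$. With probability at least $c$, we can choose a set $S$ of these indices with $cJx\le|S|\le Jx$. The gap then lies in $[c\bar\Delta,\bar\Delta]$, and $Jx=(J^2\bar\Delta)^{1/3}$.

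For (b), take $S=\{1,\dots,J\}$ to obtain the lower bound. Under uniform weights,
$$\gamma_j^+-\gamma_j=(\hat\gamma_j-\gamma_j)\frac{\gamma_j+1/J}{\gamma_j+1},$$
so $\gamma_j$ increases and never exceeds $\hat\gamma_j\in[1,2]$. While $\gamma_j<\hat\gamma_j/2$, each step multiplies $\gamma_j+1/J$ by $(1+\hat\gamma_j)/(1+\gamma_j)\ge4/3$. After $\lceil\log_{4/3}(2J)\rceil$ steps, every $\gamma_j$ is at least $\hat\gamma_j/2$, and the gap is at most $\Delta_0/4$. □

## F Proof of Convergence with Constant Weights

We use two standard facts.

First, suppose $\hat\gamma_j$ is $\mathcal F_j$-measurable for a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_J$. Let $F_j$ be its conditional distribution function given $\mathcal F_{j-1}$. Using independent randomness, draw $V_j$ uniformly from $[F_j(\hat\gamma_j-),F_j(\hat\gamma_j)]$. Then $V_j$ is uniform on $[0,1]$ given the past (Rüschendorf, 2009). Hence the $V_j$ are independent uniforms, independent of $\mathcal F_0$, and $V_j\le F_j(\hat\gamma_j)$.

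Second, independent random symmetric matrices $X_j$ satisfy
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_jX_j\big)\ge t\Big)\le e^{-t}\operatorname{tr}\exp\Big(\sum_j\ln\mathbb E\,e^{X_j}\Big)$$
(Tropp, 2012, Theorem 3.6). Let $Q_j$ be fixed orthogonal projections whose ranges span a space of dimension $k$. Let $Y_j$ be independent bounded scalars with $\mathbb E\,e^{Y_j}\le1$. Since $\ln\mathbb E\,e^{Y_jQ_j}=(\ln\mathbb E\,e^{Y_j})Q_j\preceq0$, we obtain
$$\sum_jY_jQ_j\preceq\ln(kJ)\,I\qquad\text{with probability at least }1-1/J. \tag{F.1}$$

*Proof of Theorem 4.3(a).* Let $\mathcal F_j$ be generated by $\hat r,\hat\gamma_1,\dots,\hat\gamma_j$, and put $\bar\xi_j=\mathbb E[\xi_j\mid\mathcal F_{j-1}]$. On $\mathcal U\cap\{j\in\mathcal A\}$, Lemma C.1 gives $F_j(x)\le x\alpha_j\bar\xi_j/\sigma$ for all $x\ge0$, almost surely. By Jensen's inequality, $\bar\xi_j$ also satisfies (D.1). Thus $\bar\xi_j\le\sqrt{p_j}+2\sqrt{\ln J}$ for all $j$, outside an event of probability at most $1/J$. On the rest of $\mathcal U$,
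$$\hat\gamma_j\ge V_j/\Lambda\qquad\text{for all }j\in\mathcal A.$$

Condition on $\hat r$ and apply (F.1) with $Q_j=u_ju_j^\top$ and $Y_j=1-3V_j$, for $j\in\mathcal A$. This is allowed because $\mathbb E\,e^{Y_j}\le e/3$. Outside a further event of probability at most $1/J$,
$$UU^\top\preceq2(\ln J)I+3\Lambda\,UDU^\top\preceq3\Lambda\,G(\hat\gamma)^{-1}.$$
Equivalently, $M\preceq3\Lambda I$.

Let $\omega\le1/(6\Lambda)$, so that $\mu_{\mathcal A}\omega\le1/2$. Together with (B.1), the last bound gives
$$\mu_{\mathcal A}\omega\,M^{-1}\preceq D+\omega I\preceq\tfrac32M^{-1}.$$
Near $\hat\gamma$, the update sets $\gamma_j^+=0$ for $j\notin\mathcal A$. On $\mathcal A$, (B.2) gives $e^+=(I-(D+\omega I)M)e+O(\Delta)$. This matrix is self-adjoint in the inner product defined by $M$, and its spectrum lies in $[-1/2,\,1-\mu_{\mathcal A}\omega]$. Therefore
$$\limsup_{\gamma\to\hat\gamma}\Delta(\gamma^+)/\Delta(\gamma)\le(1-\mu_{\mathcal A}\omega)^2,$$
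which gives the stated halving time. □

*Proof of Theorem 4.3(b).* Rescale so that $\sigma=1$. Put $\xi_0=\sqrt d+2\sqrt{\ln J}$ and $x=1/\xi_0$.

*Step 1: a matrix bound at the solution.* The event $\{\hat\gamma_j\le x,\ \xi_j\le\xi_0\}$ implies $\|a_j\|\le\xi_0+2b$. Lemma C.2, with $t_1=x$ and $t_2=R=2x$, therefore gives
$$\mathbb P(\hat\gamma_j\le x,\ \xi_j\le\xi_0\mid\nu_{\neg j})\le\frac Cx\,\mathbb P(\hat\gamma_j>x\mid\nu_{\neg j}).$$
Now let $\mathcal F_j$ be generated by $\nu_1,\dots,\nu_j$. Taking conditional expectations yields
$$\mathbb P(\xi_j\le\xi_0\mid\mathcal F_{j-1})\le(1+C/x)(1-F_j(x)).$$
By (D.1), $\mathbb P(\xi_j>\xi_0)\le J^{-2}$. By Markov's inequality, the left side is at least $1/2$ for all $j$, with probability at least $1-2/J$. On that event, $F_j(x)\le1-\pi_0$ for all $j$, where $\pi_0=cx$. So $V_j>1-\pi_0$ implies $\hat\gamma_j>x$.

Apply (F.1) with $Q_j=P_j$ and $Y_j=\pi_0/2-\mathbf 1\{V_j>1-\pi_0\}$. Here $\mathbb E\,e^{Y_j}=e^{\pi_0/2}(1-\pi_0(1-e^{-1}))\le1$. With probability at least $1-3/J$,
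$$\frac{\pi_0}{2}ZZ^\top\preceq\ln(pJ)\,I+\sum_{j:\hat\gamma_j>x}P_j. \tag{F.2}$$
The rest of the argument is deterministic.

*Step 2: the same bound at the next iterate.* Let $\Delta(\gamma)\le1$ and $\omega\le x/8$. By (A.3), at most $C/x^2$ indices have $\hat\gamma_j>x$ and $\gamma_j<x/2$. Since $\sum_j\phi_j(0)\le1$, at most $C/x$ indices have $\gamma_j\ge x/2$ and $\tau_j<\alpha_j/2$. Every other index in the sum in (F.2) has
$$\gamma_j^+\ge\gamma_j\tau_j/\alpha_j-\omega\ge x/8.$$
Bound the exceptional projections by $I$ and use $\ln(pJ)\le C/x^2$. This gives $ZZ^\top\preceq\Lambda'G(\gamma^+)^{-1}$ with $\Lambda'=C/x^3$. By (A.1), $K^{-1}+D_{\gamma^+}\succeq I/\Lambda'$.

Put $\eta=1/(2+2b)$ and require also $\omega\le\eta/\Lambda'$. Both restrictions on $\omega$ follow from $\omega\le c(\ln J)^{-3/2}$. We obtain
$$(1+\eta)(K^{-1}+D_{\gamma^+})\succeq D_{\gamma^+}+\omega I.$$

*Step 3: descent.* The last inequality, (A.1) and (5) give
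$$g(\gamma)-g(\gamma^+)\ge\sum_j\big[\phi_j(\omega)-\eta R_j\big],\qquad R_j:=\frac{\tau_j^2(\gamma_j^+-\gamma_j)^2}{\gamma_j^++\omega}.$$
We claim that $R_j\le(\tau_j/\alpha_j)\phi_j(\omega)$. If the bracket in (3) is nonnegative, substitution gives equality. Otherwise $\gamma_j^+=0$ and $\gamma_j\tau_j<\omega(\alpha_j-\tau_j)$. Then $R_j\le\gamma_j\tau_j(\alpha_j-\tau_j)$, and
$$\phi_j(\omega)=\gamma_j(\alpha_j^2-\tau_j^2)-R_j\ge\gamma_j\alpha_j(\alpha_j-\tau_j),$$
which proves the claim.

Finally, if $\tau_j>\alpha_j$, then $(\tau_j-\alpha_j)^2\le\phi_j(1)\le\Delta(\gamma)\le1$. Hence $\tau_j/\alpha_j\le1+b$ for all $j$, and $\eta R_j\le\phi_j(\omega)/2$. By (A.2),
$$g(\gamma)-g(\gamma^+)\ge\frac12\sum_j\phi_j(\omega)\ge\frac{\mu\omega}{2}\,\Delta(\gamma).\qquad\square$$
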